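# How Many Labels Does Causal Transfer Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor built on an invariant conditional is safe in every new task, but it ignores the features whose relation to the target changes. We ask how many labeled examples from the new task are needed to use these features optimally. We assume that the mechanism generating the target is known from the training tasks, that the target acts linearly on the $q$ remaining features, and that unlabeled data are plentiful. The mechanism may be nonlinear, and the distribution of the features is otherwise arbitrary.

We prove a dichotomy that depends only on the invariant noise. If its characteristic function has no simple real zero, then $\Theta(q)$ labels are necessary and sufficient to come within a fixed small distance of the **Bayes risk**. This requires no smoothness and holds for any number of invariant features. If there is a simple real zero, no number of labels suffices. For uniform noise, the invariant predictor remains exactly minimax at every sample size.

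With a finite unlabeled sample, we compete with classes such as neural networks using a number of labels that does not depend on the size of the class. For Gaussian noise, we give a closed-form estimator that is optimal up to a logarithm.

## 1 Introduction

When training and test data come from different distributions, learning relies on something that the two have in common. Causal modeling suggests a candidate: the mechanism that produces the target $Y$ from its causes. Rojas-Carulla et al. (2018) assume that the conditional of $Y$ given a subset $\mathbf X_S$ of the predictors is the same in all tasks. They prove that regression on $\mathbf X_S$ is optimal against an adversary who chooses the rest of the test distribution.

This protection can be expensive. The remaining predictors $\mathbf X_N$ include the effects of $Y$, and in a given task they may determine $Y$ almost exactly. Once data from that task arrive, one would like to use them.

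### 1.1 Multi-task learning with few labels

We consider asymmetric multi-task learning (MTL) with unlabeled data. The learner has three sources of information:

- the invariant conditional, obtained from the training tasks;
- a large unlabeled sample from the test task;
- $n$ labeled examples from the test task.

Rojas-Carulla et al. (2018, Section 2.2) ask whether such a learner can improve on one that sees only the test task. They propose a Gaussian missing data method and leave it without a guarantee.

We ask for the strongest guarantee of this kind. Can a number of labels that is fixed in advance bring the learner close to $\mathbb E[Y\mid \mathbf X]$ in the test task, however complicated this function is?

### 1.2 Prior work

One line of work studies **invariant prediction** without data from the test task (Peters et al., 2016; Rojas-Carulla et al., 2018; Kühne et al., 2026). Its guarantees concern causal identification or worst-case risk. Eastwood et al. (2023) recover the optimal classifier from unlabeled test data when the stable and unstable features are independent given the label. We make no such independence assumption.

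The closest results concern **causal transfer with few labels**. Ha and Chen (2025) obtain minimax rates in linear anticausal models. Their label complexity is the dimension of the intervention, which can be smaller than our $q$. In exchange, they restrict how the distribution changes and compare with the best linear predictor. Kostin et al. (2026) study linear regression with a finite list of candidate invariant predictors. Wu et al. (2024) treat parametric models, and Teshima et al. (2020) assume a mixing function shared by all tasks. Risebrow and Berrett (2026) give minimax rates for the related problem of linear regression with missing covariates.

In **semi-supervised learning**, Schölkopf et al. (2011) observed that additive noise lets the unlabeled distribution narrow down the possible conditionals, with labels deciding among those that remain. Building a finite cover from the unlabeled distribution goes back to Benedek and Itai (1991) and Balcan and Blum (2010). Göpfert et al. (2019) discuss the limits of unlabeled data. Our task is to determine when a small cover exists.

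Finally, we use ideas from **empirical Bayes**. For known noise, the posterior mean can often be written in terms of the marginal density (Robbins, 1956; Stein, 1981; Raphan and Simoncelli, 2011; Torres, 2026). Tachella et al. (2024) allow an unknown noise level. Zeros of the characteristic function are classically linked to bounded completeness through Wiener's theorem (see Mattner, 1993). In our problem, the direction and scale at which the noise enters are unknown, and the order of the zeros matters.

### 1.3 Contribution

We characterize the noise distributions for which few labels suffice to approach the Bayes risk, and we determine the order of that number of labels. To our knowledge, this is the first guarantee for transfer from an invariant conditional that is uniform over a nonparametric class of Bayes predictors without any smoothness condition. Table 1 gives examples.

| Invariant noise | Real zeros of its characteristic function | Minimax excess over the Bayes risk, $n\ge 2q$ |
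|---|---|---|
| Gaussian | none | between $q/n$ and $(q/n)\log(n/q)$ |
| Laplace, logistic | none | between $q/n$ and $(q/n)\log^3(n/q)$ |
| triangular | all double | tends to $0$ if and only if $n/q\to\infty$ |
| uniform | all simple | exactly the noise variance, for every $n$ |

*Table 1: Consequences of Theorems 1, 4 and 5 when the unlabeled distribution is known. Rates hold up to constants that depend only on the noise.*

### 1.4 Organization of the paper

Section 2 introduces the assumptions. Section 2.1 states the dichotomy, Section 2.2 treats finite unlabeled samples, and Section 2.3 treats Gaussian noise. Section 2.4 interprets the assumptions causally. Section 3 considers an unknown invariant set. Proofs are in Appendix A.

## 2 Exploiting an invariant mechanism with few labels

Let $\mathbf X=(\mathbf X_S,\mathbf X_N)\in\mathbb R^p$, where $S$ and $N$ are nonempty and $q=|N|$. Let $g$ be a measurable function, and let $\rho$ be a density on $\mathbb R$ with mean zero and variance $\sigma^2<\infty$. We make two assumptions.

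- **(B1)** In every task, $Y=g(\mathbf X_S)+\epsilon$, where $\epsilon\sim\rho$ is independent of $\mathbf X_S$.
- **(B2)** In the test task, $\mathbf X_N=\gamma Y+\eta$ for some $\gamma\in\mathbb R^q$, where $(\mathbf X_S,\eta)$ has a density and is independent of $\epsilon$.

Assumption (B1) is the invariance assumption of Rojas-Carulla et al. (2018), without linearity of $g$. Assumption (B2) holds in their analytic example, in their simulation model, and in the Gaussian model behind their MTL method. Here, $\eta$ may have any shape and may depend on $\mathbf X_S$ in any way. Neither $\gamma$ nor the distribution of $(\mathbf X_S,\eta)$ needs to resemble anything seen in training.

Let $\mathcal P$ be the class of all test tasks satisfying (B1) and (B2) for given $(S,g,\rho)$. We identify $v\in\mathbb R^q$ with $(0,v)\in\mathbb R^p$. The tasks in $\mathcal P$ are then exactly those with
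$$
\mathbf X=\mathbf U+\epsilon\gamma, \tag{1}
$$
where $\mathbf U$ has an arbitrary density and is independent of $\epsilon$.

In this section, $(S,g,\rho)$ is given. This corresponds to abundant training data that identify $g$ on the test support, for example because $g$ is linear or because the training supports cover it. Observing a label is then equivalent to observing $\epsilon$.

For $P\in\mathcal P$, write $f_P(\mathbf x)=\mathbb E[\epsilon\mid\mathbf X=\mathbf x]$. The Bayes predictor is $g+f_P$. The squared error of $g+f$ exceeds the Bayes risk by $\|f-f_P\|^2$, where the norm is that of $L^2(P_{\mathbf X})$.

### 2.1 Known unlabeled distribution: a dichotomy

Define the minimax excess risk
$$
R_n=\inf_{\hat f}\ \sup_{P\in\mathcal P}\ \mathbb E\|\hat f-f_P\|^2, \tag{2}
$$
where $\hat f$ may use $P_{\mathbf X}$ and $n$ independent labeled examples from $P$. The invariant predictor corresponds to $\hat f=0$, so $R_n\le\sigma^2$.

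Let $\varphi(\omega)=\int e^{i\omega t}\rho(t)\,dt$. A *simple real zero* is a point $\omega_0\in\mathbb R$ with $\varphi(\omega_0)=0$ and $\varphi'(\omega_0)\ne0$.

**Theorem 1 (Dichotomy).**

*(i) If $\varphi$ has no simple real zero, then for every $\delta>0$ there is a constant $C(\rho,\delta)$ such that*
$$R_n\le\delta\qquad\text{whenever}\qquad n\ge C(\rho,\delta)\,q .$$

*(ii) If $\varphi$ has a simple real zero $\omega_0$, then $R_n\ge|\varphi'(\omega_0)|^2/2$ for every $n$, even when $q=1$. If $\rho$ is uniform, then $R_n=\sigma^2$ for every $n$.*

*(iii) For every $\rho$, there is $c(\rho)>0$ such that $R_n\ge c(\rho)\min\{1,q/n\}$.*

*None of the constants depends on $p$, $q$ or $g$.*

Part (ii) shows that part (i) does not follow from counting the $q$ coordinates of $\gamma$. Passing from $\gamma$ to the Bayes predictor requires a deconvolution of an arbitrary distribution, and the result can depend on $\gamma$ very irregularly.

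To see this, let $\epsilon$ be uniform on $[-\frac12,\frac12]$, and let $\mathbf U_N$ be spread over many points near the lattice $\gamma\mathbb Z$. Then $\mathbf X_N$ has an almost flat density, while $\mathbf X_N/\gamma$ modulo one reveals $\epsilon$. Nearby values of $\gamma$ give unrelated predictors. The proof makes the unlabeled distributions of arbitrarily many such tasks exactly equal. The spread of $\mathbf X_N$ in these tasks grows with $n$, so (ii) concerns uniform guarantees and does not rule out consistency for a fixed task.

**Proposed estimator.** The squared error of $g+f$ equals $\sigma^2+\mathbb Ef(\mathbf X)^2-2\,\mathbb E[\epsilon f(\mathbf X)]$. Only the last term involves labels. Given $\gamma$, it can be approximated by shifting unlabeled examples.

**Proposition 2 (Risk without labels).** *If $\varphi$ has no simple real zero, then for every $\theta>0$ there is a finitely supported signed measure $\kappa$ with*
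$$
\int|t\rho(t)-(\kappa*\rho)(t)|\,dt\le\theta. \tag{3}
$$
*For every finite signed measure satisfying (3), every task of the form (1), and every bounded measurable $f$,*
$$
\Big|\,\mathbb E[\epsilon f(\mathbf X)]-\int\mathbb Ef(\mathbf X+t\gamma)\,\kappa(dt)\Big|\le\theta\|f\|_\infty. \tag{4}
$$

The estimator considers all vectors $\gamma$ that are compatible with $P_{\mathbf X}$. Each is a direction in which the noise has smoothed $P_{\mathbf X}$. We use this to show that $e^{O(q)}$ of them represent all the others in (4), whatever $P_{\mathbf X}$ is. The labels serve only to aggregate the corresponding predictors.

**Role of the assumptions.** Neither (B2) nor knowledge of $P_{\mathbf X}$ can simply be removed.

**Proposition 3 (Limits).** *For every $\rho$ and $n$, the minimax excess risk equals $\sigma^2$ in each of the following cases:*

*(a) Assumption (B2) is dropped.*

*(b) The learner receives a fixed finite number of unlabeled examples in place of $P_{\mathbf X}$.*

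### 2.2 Finite unlabeled samples: competing with a class of predictors

By Proposition 3(b), a uniform guarantee with $m<\infty$ unlabeled examples must refer to a class $\mathcal F$ of predictors. The complexity of this class can be paid for entirely with unlabeled data.

Call $\mathcal F$ *shift-closed* if $f(\cdot+v)\in\mathcal F$ for all $f\in\mathcal F$ and $v\in\mathbb R^q$. Fully connected ReLU networks of a fixed architecture are an example, since a shift changes only the first biases. As usual, we assume measurability of the suprema and selections over $\mathcal F$.

Write
$$
\tau(B)=\mathbb E[\epsilon^2\mathbf 1\{|\epsilon|>B\}],\qquad \|\kappa\|=\int|\kappa|(dt),\qquad \Lambda=\int|t|\,|\kappa|(dt).
$$

**Theorem 4 (Finite unlabeled sample).** *Suppose that $\varphi$ has no simple real zero and that the function $\rho$ has finite total variation $V$. Let $\mathcal F$ be shift-closed with pseudo-dimension $d\ge1$. Given $0<\delta<\sigma^2$, choose $B\ge\sigma$ with $\tau(B)\le\delta$, and choose $\kappa$ satisfying (3) with $\theta=\delta/B$. There is an absolute constant $C$ such that, if*
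$$
n\ge\frac{B^2q}{\delta}\log\Big(1+\frac{2BV\Lambda}{\delta}\Big),\qquad
m\ge\frac{CB^2(B+q\|\kappa\|)^2}{\delta^2}\Big(d+\log\frac{B^2}{\delta}\Big),
$$
*then an estimator using $n$ labeled and $m$ unlabeled examples satisfies*
$$
\mathbb E\|\hat f-f_P\|^2\le\inf_{f\in\mathcal F}\|f-f_P\|^2+C\delta\qquad\text{for all }P\in\mathcal P .
$$
*If $P_{\mathbf X}$ is known, the same $n$ suffices for the class of all measurable functions. If $\rho$ is infinitely divisible, one can take $\Lambda\le\sigma^2$.*

The number of labels does not involve $d$. For noise with exponential tails, $B=O(\log(1/\delta))$, which gives the second row of Table 1. The proof of Proposition 3(b) shows that $n+m$ must in general be at least of order $d$.

### 2.3 Gaussian noise: regression on scores

The estimators above examine exponentially many candidates in $q$. For Gaussian noise, one linear regression is enough.

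Let $p_{\mathbf X}$ be the density of $\mathbf X$. Consider the vectors $v\in\mathbb R^q$ for which the weak derivative $\partial_vp_{\mathbf X}$ equals $s_v\,p_{\mathbf X}$ for some $s_v\in L^1(P_{\mathbf X})$. The *scores* $s_v$ form a linear space of dimension at most $q$, determined by the unlabeled distribution. For a smooth positive density, $s_v=v\cdot\nabla\log p_{\mathbf X}$. Tweedie's formula, applied along $\gamma$, gives
$$
\mathbb E[Y\mid\mathbf X=\mathbf x]=g(\mathbf x_S)-\sigma^2s_\gamma(\mathbf x). \tag{5}
$$

We fit this model with the estimator of Forster and Warmuth (2002), which needs no condition on the design. Given features $\mathbf z(\mathbf x)\in\mathbb R^k$, form the design matrix of the $n$ labeled points and the test point. Let $H$ be the orthogonal projector onto its column space. For responses $Z_1,\dots,Z_n$, the prediction is
$$
(1-H_{n+1,n+1})\sum_{i\le n}H_{n+1,i}Z_i. \tag{6}
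$$

**Theorem 5 (Gaussian noise).** *Let $\rho$ be Gaussian. Then (5) holds for every $P\in\mathcal P$. Let $\hat g$ and $\mathbf z$ be fixed independently of the labeled sample, and suppose that $\lambda=k/(n+1)\le1$. Apply (6) to $Z=Y-\hat g(\mathbf X_S)$ and add $\hat g$ to the result. The expected excess over the Bayes risk is at most*
$$
8\sigma^2\lambda\log(2e/\lambda)+6\|\hat g-g\|^2+2\inf_\beta\|\beta\cdot\mathbf z-f_P\|^2 .
$$
*If $\hat g=g$ and $\mathbf z$ spans the scores, the last two terms vanish, and one can take $k=q$.*

The bound allows $g$ to be estimated from the training tasks and the scores from unlabeled data, by any method.

### 2.4 Relation to causality

Consider a structural equation model in which $Y$ is a function of its parents plus independent noise $\epsilon$. Let $S$ contain the non-descendants of $Y$ and $N$ its descendants. Suppose that in the test task
$$
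\mathbf X_N=A\mathbf X_N+bY+h(\mathbf X_S,\text{noise}),
$$
where $I-A$ is invertible and $(\mathbf X_S,\text{noise})$ is independent of $\epsilon$. If $\mathbf X$ and $Y$ have a joint density, then (B2) holds with $\gamma=(I-A)^{-1}b$, the vector of total effects of $Y$.

Interventions may change $A$, $b$, $h$, the noise of the predictors and the distribution of $\mathbf X_S$ simultaneously. The predictors may also be confounded with each other. In the positive case of Theorem 1, the label complexity is proportional to the number of descendants of the target.

## 3 Learning without a known invariant set

**A list of candidates.** The training tasks may leave $L$ triples $(S,g,\rho)$, one of which holds in the test task. Suppose that $|g|\le B$ and $\tau(B)\le\delta$ for all of them. We can run the estimator for each triple and aggregate the results on $B^2\log(L)/\delta$ further labels.

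This adds $O(\delta)$ to the excess risk. Indeed, Lemma 7 below applies at level $2B$, because $\mathbb E[Y^2\mathbf 1\{|Y|>2B\}]\le4\tau(B)$. If the list contains one triple for each set with $|N|\le q$, then $\log L\le q\log(ep/q)$.

**No subset search.** For Gaussian noise, the invariant set need not be found at all. Subtracting (5) in two tasks eliminates $g$.

**Proposition 6 (One training task).** *Let a training task $P^1$ and the test task $P^T$ both satisfy (B1) and (B2), with Gaussian noise and unknown $(S,g,\sigma)$. Assume that $P^T_{\mathbf X}\ll P^1_{\mathbf X}$, and that $P^1$ and $P^T_{\mathbf X}$ are known. Let $\mu_1$ be the regression function of $P^1$, and suppose that*
$$P^T\big(|Y-\mu_1(\mathbf X)|>u\big)\le2e^{-u^2/(2b^2)}\quad\text{for all }u>0 .$$
*Apply (6) to $Y-\mu_1(\mathbf X)$, using as features the scores of both tasks over all directions in $\mathbb R^p$, and add $\mu_1$ to the result. If $\lambda=2p/(n+1)\le1$, the expected excess over the Bayes risk is at most $4b^2\lambda\log(2e/\lambda)$.*

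## 4 Conclusions and further directions

Under (B1) and (B2), the accuracy that an invariant predictor gives up can be recovered uniformly with few labels exactly when the characteristic function of the noise has no simple real zero. The number of labels is then proportional to the number of non-invariant features. The general estimator uses the whole invariant conditional, including its noise distribution.

Several questions remain. A logarithmic gap separates our bounds for Gaussian noise, and we have no efficient algorithm for general noise. Proposition 3 rules out arbitrary effects of the target, but it leaves open which finite-dimensional families of nonlinear effects admit a result like Theorem 1.

## Appendix A

We write $[x]_B$ for $x$ clipped to $[-B,B]$, and $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$ for Fourier transforms in Appendix A.2.

### A.1 Clipping and aggregation

For real $z$ and $y$,
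$$
(z-[y]_B)^2-2z^2\mathbf 1\{|z|>B\}\ \le\ ([z]_B-[y]_B)^2\ \le\ (z-y)^2. \tag{7}
$$
The second inequality holds because clipping is a contraction. For the first, if $|z|>B$, the two squares differ by at most $(|z|-B)(|z|+3B)\le2z^2$.

**Lemma 7.** *Given functions $f_1,\dots,f_M$, a level $B$ and $n$ independent copies of $(\mathbf X,Z)$, there is an estimator with*
$$
\mathbb E(Z-\hat f(\mathbf X))^2\le\min_j\mathbb E(Z-f_j(\mathbf X))^2+\frac{8B^2\log M}{n+1}+2\,\mathbb E[Z^2\mathbf 1\{|Z|>B\}].
$$

*Proof.* If the response and the candidates lie in $[-B,B]$, the progressive mixture rule takes values in $[-B,B]$ and satisfies this bound without the last term (Catoni, 2004; Audibert, 2009). Apply it to $[Z]_B$ and $[f_j]_B$, and use (7). ∎

### A.2 Proof of Proposition 2

We follow the Beurling–Pollard argument from spectral synthesis (Pollard, 1953). Put $\rho_1(t)=t\rho(t)$. Statement (3) says that $\rho_1$ lies in the closed span in $L^1$ of the translates of $\rho$. By the Hahn–Banach theorem, it suffices to show that every $h\in L^\infty$ with $h*\rho=0$ satisfies $h*\rho_1=0$.

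Let $\mathcal Z$ be the set of real zeros of $\varphi$. Wiener's theorem states that $h*\rho=0$ implies $\operatorname{supp}\hat h\subseteq\mathcal Z$ (Rudin, 1991, Theorem 9.3). If $\mathcal Z$ is empty, then $h=0$. Otherwise, $\varphi'$ vanishes on $\mathcal Z$ and $|\varphi''|\le\sigma^2$, so
$$|\hat\rho_1(\omega)|=|\varphi'(\omega)|\le\sigma^2\operatorname{dist}(\omega,\mathcal Z).$$

Take a Schwartz function $\chi$ with $\chi(0)=1$ and $\operatorname{supp}\hat\chi\subseteq[-1,1]$, and set $h_a(t)=h(t)\chi(at)$. The transform of $h_a$ is supported within distance $a$ of $\mathcal Z$. Plancherel's theorem gives
$$
\|h_a*\rho_1\|_2\le\sigma^2a\|h_a\|_2\le\sigma^2\sqrt a\,\|h\|_\infty\|\chi\|_2\longrightarrow0\qquad(a\to0).
$$
By dominated convergence, $h_a*\rho_1\to h*\rho_1$ pointwise. Fatou's lemma and continuity then give $h*\rho_1=0$. This proves (3).

For (4), put $F(y)=\mathbb Ef(\mathbf U+y\gamma)$. The two terms in (4) are $\int F\rho_1$ and $\int F\,(\kappa*\rho)$, and $|F|\le\|f\|_\infty$. ∎

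### A.3 Proof of Theorem 1(i)

Choose $B$ with $\tau(B)\le\delta/12$, and set $\theta=\delta/(36B)$. Take $\kappa$ from Proposition 2, with support in $[-t_0,t_0]$. These choices depend only on $\rho$ and $\delta$.

Fix $P_{\mathbf X}$. Let $\Gamma$ be the set of coefficients $\gamma$ of the tasks in $\mathcal P$ with this marginal. If $P$ and $P'$ are two such tasks, with coefficients $\gamma$ and $\gamma'$, then (4) applied to $f=\operatorname{sign}(f_P-f_{P'})$ gives
$$
\mathbb E|f_P(\mathbf X)-f_{P'}(\mathbf X)|\le2\theta+\|\kappa\|\sup_{|t|\le t_0}\|p_{\mathbf X}(\cdot-t\gamma)-p_{\mathbf X}(\cdot-t\gamma')\|_1. \tag{8}
$$

*Step 1: compatible directions have few high frequencies.* Let $\nu$ be the probability measure on $\mathbb R^p$ whose density is proportional to the squared modulus of the Fourier transform of $\sqrt{p_{\mathbf X}}$. By Plancherel's theorem,
$$
\big\|\sqrt{p_{\mathbf X}}(\cdot-v)-\sqrt{p_{\mathbf X}}(\cdot-v')\big\|_2^2=\int|e^{iv\cdot\xi}-e^{iv'\cdot\xi}|^2\,\nu(d\xi). \tag{9}
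$$
Set $H(u)=\sup_{|t|\le u}\|\sqrt\rho(\cdot-t)-\sqrt\rho\|_2^2$, which tends to zero as $u\to0$.

For $\gamma\in\Gamma$, the variables $\mathbf X+t\gamma$ and $\mathbf X$ arise from $\epsilon+t$ and $\epsilon$ through the same Markov kernel, by (1). Markov kernels contract the Hellinger distance, so
$$\int2\big(1-\cos(t\,\gamma\cdot\xi)\big)\,\nu(d\xi)\le H(|t|).$$
Average over $|t|\le2/L$. The averaged integrand is nonnegative, and it is at least one where $|\gamma\cdot\xi|>L$. Therefore
$$
\nu(|\gamma\cdot\xi|>L)\le H(2/L)\qquad\text{for all }\gamma\in\Gamma. \tag{10}
$$

*Step 2: a small cover.* Let $\ell_\gamma(\xi)=[\gamma\cdot\xi]_L$. The $L^1$ distance between two densities is at most twice the $L^2$ distance between their square roots. Hence (9) and (10) give, for $\gamma,\gamma'\in\Gamma$ and $|t|\le t_0$,
$$
\|p_{\mathbf X}(\cdot-t\gamma)-p_{\mathbf X}(\cdot-t\gamma')\|_1^2\le4t_0^2\|\ell_\gamma-\ell_{\gamma'}\|_{L^2(\nu)}^2+32H(2/L).
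$$
Choose $L\ge1$ and $0<r\le1$, depending only on $\rho$ and $\delta$, such that
$$\|\kappa\|^2\big(4t_0^2r^2+32H(2/L)\big)\le\theta^2.$$

The functions $\ell_\gamma$ are a fixed monotone transformation of a $q$-dimensional linear space, so their pseudo-dimension is at most $q$. Haussler (1995) shows that a $[0,1]$-valued class of pseudo-dimension $q$ has $u$-packing number at most $e(q+1)(2e/u)^q$ in $L^1$ of any probability measure.

It follows that a maximal family $\gamma_1,\dots,\gamma_M\in\Gamma$ whose functions $\ell_{\gamma_j}$ are $r$-separated in $L^2(\nu)$ satisfies
$$M\le e(q+1)(8eL^2/r^2)^q .$$
Thus $\log M\le C'(\rho,\delta)\,q$.

*Step 3: aggregation.* For each $j$, choose a task $P_j$ with marginal $P_{\mathbf X}$ and coefficient $\gamma_j$, and put $f_j=[f_{P_j}]_B$. No label has been used so far.

By maximality and (8), the true task $P$ satisfies $\mathbb E|f_P-f_{P_j}|\le3\theta$ for some $j$. Jensen's inequality gives $\|[f_P]_B-f_P\|^2\le\tau(B)$. Hence
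$$
\|f_j-f_P\|^2\le2\|f_j-[f_P]_B\|^2+2\tau(B)\le12B\theta+2\tau(B).
$$
By Lemma 7, the excess risk after aggregation is at most
$$12B\theta+4\tau(B)+\frac{8B^2\log M}{n+1}.$$
This is at most $\delta$ once $n\ge24B^2C'(\rho,\delta)\,q/\delta$. ∎

### A.4 Tasks with a common unlabeled distribution

Write $\operatorname{mmse}(\epsilon\mid O)=\mathbb E\operatorname{Var}(\epsilon\mid O)$. Draw an index $J$ at random from a family of tasks with the same marginal $P_{\mathbf X}$. Let $O$ consist of $n$ labeled examples and the test input $\mathbf X_{n+1}$. Then
$$
R_n\ge\operatorname{mmse}(\epsilon_{n+1}\mid O)-\operatorname{mmse}(\epsilon_{n+1}\mid J,\mathbf X_{n+1})
=\mathbb E\operatorname{Var}\big(f_{P_J}(\mathbf X_{n+1})\mid O\big). \tag{11}
$$

**Lemma 8 (Continuity).** *Suppose that two laws of $(\epsilon,O)$ are within total variation distance $\beta$, and that under both the density of $\epsilon$ is at most $K\rho$. Then their values of $\operatorname{mmse}(\epsilon\mid O)$ differ by at most $4B^2\beta+2K\tau(B)$, for every $B$. In particular, the difference tends to zero with $\beta$.*

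*Proof.* By (7), clipping $\epsilon$ lowers the mmse by an amount between $0$ and $2K\tau(B)$. After clipping, the mmse is an infimum of expectations of functions with values in $[0,4B^2]$. ∎

The next lemma constructs the hard families. Given $\gamma_1,\dots,\gamma_M\in\mathbb R^q$, define the commuting operators $A_jf(z)=\mathbb Ef(z-\epsilon\gamma_j)$. The operator $A_j$ multiplies $e^{i\xi\cdot z}$ by $\varphi(-\xi\cdot\gamma_j)$. By a trigonometric polynomial we mean a finite linear combination of such exponentials, with arbitrary real frequencies.

**Lemma 9 (Common marginal).** *Let $W$ be a real trigonometric polynomial with constant term one. Suppose that $\psi_j=(\prod_{i\ne j}A_i)W$ satisfies $\inf\psi_j>0$ for every $j$. Then, for small $a>0$, there are densities $w_a$ and $u_{1,a},\dots,u_{M,a}$ on $\mathbb R^q$ with the following properties. Let $\mathbf X_N=\mathbf U_N+\epsilon\gamma_j$, where $\mathbf U_N\sim u_{j,a}$ is independent of $\epsilon$.*

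*(a) The law of $\mathbf X_N$ does not depend on $j$.*

*(b) As $a\to0$, the total variation distance between the law of $(\mathbf X_N,\epsilon)$ and the law $Q_{j,a}$ with density proportional to $w_a(z)\rho(t)\psi_j(z-t\gamma_j)$ tends to zero.*

*(c) As $a\to0$, $\int w_a(z)e^{i\xi\cdot z}dz\to0$ for every $\xi\ne0$.*

*Proof.* Let $T_j=\sum_{i\ne j}\epsilon_i\gamma_i$, with independent $\epsilon_i\sim\rho$, and let $G$ be the average of the laws of $T_1,\dots,T_M$. With $e_a(z)=(a/2)^qe^{-a|z|_1}$, define the density
$$
w_a=\sum_{k\ge0}\frac{a}{(1+a)^{k+1}}\;G^{*k}*e_a .
$$
Property (c) is inherited from $e_a$. The definition also gives
$$G*w_a\le(1+a)w_a,\qquad w_a(z-y)\ge e^{-a|y|_1}w_a(z).$$
Using $|x|=x+2\max(-x,0)$, we obtain the pointwise bound
$$
\int|w_a(z-y)-w_a(z)|\,G(dy)\le a\Big(1+2\int|y|_1\,G(dy)\Big)w_a(z). \tag{12}
$$

The function $w_aW$ may take negative values. Consider instead $v_j=(\prod_{i\ne j}A_i)(w_aW)$. By (12),
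$$
|v_j(z)-w_a(z)\psi_j(z)|\le\|W\|_\infty\,\mathbb E|w_a(z-T_j)-w_a(z)|\le Ka\,w_a(z),
$$
where $K$ does not depend on $a$ or $z$. Thus $v_j>0$ for small $a$. All the $v_j$ have integral $\int w_aW$, which tends to one by (c). Define $u_{j,a}=v_j/\int w_aW$.

The density of $\mathbf X_N$ is $A_ju_{j,a}$, which is proportional to $(\prod_iA_i)(w_aW)$. This proves (a).

The density of $(\mathbf X_N,\epsilon)$ is $\rho(t)u_{j,a}(z-t\gamma_j)$. Property (b) follows from $\|u_{j,a}-w_a\psi_j\|_1\to0$ and $\|w_a(\cdot-y)-w_a\|_1\le2a|y|_1$. ∎

By Lemma 8, we may evaluate (11) under the laws $Q_{j,a}$ and let $a\to0$.

### A.5 Proof of Theorem 1(ii)

Let $\Omega=-\Omega$ be a finite set of simple real zeros. Let
$$\psi(x)=1+\sum_{\omega\in\Omega}b_\omega e^{i\omega x}$$
be real, with $\inf\psi>0$. We prove that
$$
R_n\ge\sum_{\omega\in\Omega}|b_\omega|^2|\varphi'(\omega)|^2. \tag{13}
$$
Take $\mathbf X_S$ independent of $(\mathbf X_N,\epsilon)$. We write the proof for $q=1$. For larger $q$, use the first coordinate.

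Simple zeros are isolated and nonzero. For any $M$, we can therefore choose distinct $\gamma_1,\dots,\gamma_M$ so close to one that
$$\varphi(\omega\gamma_i/\gamma_j)\ne0\qquad\text{for all }i\ne j\text{ and }\omega\in\Omega.$$
In particular, the sets $\Omega/\gamma_j$ are disjoint. Define the real trigonometric polynomial
$$
W(z)=1+\sum_{j=1}^M\sum_{\omega\in\Omega}\frac{b_\omega\,e^{i\omega z/\gamma_j}}{\prod_{k\ne j}\varphi(-\omega\gamma_k/\gamma_j)} .
$$
The operator $A_j$ annihilates the terms with index $j$. Hence $\psi_j(z)=\psi(z/\gamma_j)$ and $A_j\psi_j=1$. Lemma 9 applies, and $Q_{j,a}$ has density $L_j(z,t)=\psi(z/\gamma_j-t)$ with respect to $Q_0=w_a\otimes\rho$.

For $i\ne j$, all terms of $L_iL_j$ other than the constant $1$ have a nonzero frequency in $z$. Thus $\mathbb E_{Q_0}L_iL_j\to1$ as $a\to0$. It follows that
$$
\chi^2\Big(\frac1M\sum_jQ_{j,a}^{\otimes(n+1)}\,\Big\|\,Q_0^{\otimes(n+1)}\Big)
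=\frac1{M^2}\sum_{i,j}(\mathbb E_{Q_0}L_iL_j)^{n+1}-1
\le\frac{\|\psi\|_\infty^{2(n+1)}}{M}+o(1).
$$
Under $Q_0^{\otimes(n+1)}$, the variable $\epsilon_{n+1}$ is independent of $O$. By Lemma 8 with $K=\|\psi\|_\infty$, the first mmse in (11) tends to $\sigma^2$ as $a\to0$ and then $M\to\infty$.

Under $Q_{j,a}$, the variable $\mathbf X_N$ has density $w_a$, and
$$
\mathbb E[\epsilon\mid\mathbf X_N=z]=-i\sum_{\omega\in\Omega}b_\omega\varphi'(-\omega)e^{i\omega z/\gamma_j}.
$$
By Lemma 9(c), the mean square of this function tends to the right-hand side of (13), and $\mathbb E\epsilon^2\to\sigma^2$. The second mmse in (11) therefore tends to $\sigma^2$ minus that sum. This proves (13).

For the first claim, take $\psi(x)=1+\beta\cos(\omega_0x)$ and let $\beta\uparrow1$.

For uniform noise, rescale to $[-\frac12,\frac12]$. The zeros are $2\pi k$ for $k\ne0$, and $|\varphi'(2\pi k)|=1/(2\pi|k|)$. Take $b_{2\pi k}=\beta(1-|k|/K)_+$. Then $\psi\ge1-\beta$, because the Fejér kernel is nonnegative. Letting $\beta\uparrow1$ and $K\to\infty$ gives
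$$R_n\ge\sum_{k\ne0}\frac1{4\pi^2k^2}=\frac1{12}=\sigma^2 .\qquad∎$$

### A.6 Proof of Theorem 1(iii)

Since $\varphi'(\omega)=-\sigma^2\omega+o(\omega)$, we can fix $\omega>0$ with $|\varphi(\omega)|\ge\frac12$ and $\varphi'(\omega)\ne0$. Put $c=\frac14\min\{1,\sqrt{q/n}\}$.

Use all $M=2^q$ vectors $\gamma\in\{0,1\}^q$. For each $l\le q$, apply Lemma 9 to
$$W^l(z)=1+c\operatorname{Re}\big(\varphi(-\omega)^{-M/2}e^{i\omega z_l}\big).$$
Exactly $M/2$ of the vectors have $l$-th coordinate $\gamma_l=1$, so
$$\psi^l_\gamma(z)=1+c\operatorname{Re}\big(\varphi(-\omega)^{-\gamma_l}e^{i\omega z_l}\big)\ge\tfrac12 .$$

Give $\mathbf X_S$ a fixed density, and let $I$ be a function of $\mathbf X_S$ that is uniform on $\{1,\dots,q\}$. Given $\mathbf X_S$, draw $\mathbf U_N$ from the density supplied by Lemma 9 for $W^I$ and $\gamma$. This gives $2^q$ tasks in $\mathcal P$ with one marginal. We draw $\gamma$ uniformly.

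Consider the approximating laws from Lemma 9(b). Given $I=l$, the density of $\mathbf X_N$ is proportional to $w_a\bar\psi$, where $\bar\psi(z)=1+c\cos(\omega z_l)\in[\frac34,\frac54]$. The conditional density of $\epsilon$ is
$$\rho(t)\,\psi^l_\gamma(z-t\gamma)/\bar\psi(z).$$
If $\gamma_l=0$, this equals $\rho$. If $\gamma_l=1$, its ratio to $\rho$ is within $4c$ of one, and its mean is
$$
k_l(z)=\frac{c\operatorname{Re}(be^{i\omega z_l})}{\bar\psi(z)},\qquad b=\frac{-i\varphi'(-\omega)}{\varphi(-\omega)} .
$$
By Lemma 9(c), $\liminf_{a\to0}\mathbb E[k_l^2\mid I=l]\ge\frac25c^2|\varphi'(\omega)|^2$.

We finish with Assouad's argument. Changing only $\gamma_l$ changes the law of the labeled sample by a Kullback–Leibler divergence of at most $16c^2n/q\le1$. By Pinsker's inequality, the total variation distance is at most $1/\sqrt2$. Hence, even if the other coordinates are revealed, the expected posterior variance of $\gamma_l$ is at least $(1-1/\sqrt2)/4>1/14$.

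The test input is independent of $\gamma$ and of the labeled sample. Therefore (11) gives
$$
R_n\ge\frac{c^2|\varphi'(\omega)|^2}{35}=\frac{|\varphi'(\omega)|^2}{560}\min\{1,q/n\}.\qquad∎
$$

### A.7 Proof of Proposition 3

In both cases, $\hat f=0$ gives the upper bound.

(a) Divide $\mathbb R$ into $K$ intervals of equal probability under $\rho$. Divide $[0,1]^q$ into $KM$ cells of equal volume, and assign $M$ cells to each interval uniformly at random. Given $\epsilon$, draw $\mathbf X_N$ uniformly from the cells of its interval. Let $\mathbf X_S$ be independent of both. The marginal of $\mathbf X$ does not depend on the assignment.

As $M\to\infty$, the $n+1$ examples visit distinct cells with probability tending to one. Averaged over the assignment, these distinct cells are uniformly distributed and independent of the labels. By Lemma 8, the first mmse in (11) tends to $\sigma^2$. The second is the expected variance of $\epsilon$ given its interval, which tends to zero as $K\to\infty$.

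(b) Let $I(\mathbf X_S)$ be uniform on $M$ values. Take $\gamma$ to be the first coordinate vector and $\mathbf U_N=\vartheta_I+a\xi$, where $\xi$ is standard Gaussian. Draw the task parameters $\vartheta_1,\dots,\vartheta_M$ independently from a centered Gaussian with covariance $a^{-2}$ times the identity.

With probability at least $1-(n+m)/M$, the test input has a value of $I$ absent from the data. On this event, the mmse tends to $\sigma^2$ as $a\to0$, by Lemma 8. The first coordinate of $\mathbf X_N-\vartheta_I$ predicts $\epsilon$ with error $a^2$. The minimax excess risk is therefore at least $(1-(n+m)/M)\sigma^2$, and we let $M\to\infty$.

These predictors form a shift-closed class of pseudo-dimension $M$, which also proves the remark after Theorem 4. ∎

### A.8 Proof of Theorem 4

Clip the functions in $\mathcal F$ at $B$. The class remains shift-closed, and its pseudo-dimension does not increase. By (7), its best risk increases by at most $2\delta$.

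Write $Pf$ and $P_mf$ for the true and empirical means over the unlabeled data, and set $\zeta=\delta/(B+q\|\kappa\|)$. Let $E$ be the event that
$$|P_mf-Pf|\le\zeta\quad\text{and}\quad|P_mf^2-Pf^2|\le B\zeta\qquad\text{for all }f\in\mathcal F .$$
The two expected suprema are $O(B\sqrt{d/m})$ and $O(B^2\sqrt{d/m})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). The bounded differences inequality and the assumption on $m$ give $\mathbb P(E^c)\le\delta/B^2$.

*Step 1: plausible directions.* Define
$$D(v)=\sup_{f\in\mathcal F}|P_mf(\cdot+v)-P_mf| .$$
Since $\mathcal F$ is shift-closed, $D$ is symmetric and subadditive, and
$$|P_mf(\cdot+v)-P_mf(\cdot+v')|\le D(v-v').$$
Let
$$K=\{v\in\mathbb R^q:\ D(tv)\le BV|t|+2\zeta\ \text{ for all }t\in\mathbb R\}.$$
By (1), the true coefficient satisfies
$$|Pf(\cdot+t\gamma)-Pf|\le B\|\rho(\cdot-t)-\rho\|_1\le BV|t|.$$
Hence $\gamma\in K$ on $E$.

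*Step 2: a cover.* The set $K$ is symmetric and contains zero. The gauge of its convex hull is therefore a seminorm on its span. Put $r=\delta/(BV\Lambda)$, and take a maximal family $\gamma_1,\dots,\gamma_M\in K$ with pairwise distances at least $r$. (If $\Lambda=0$, the criterion in Step 3 does not depend on $\gamma_j$, and one candidate suffices.) A volume comparison, after factoring out the kernel of the seminorm, gives $M\le(1+2/r)^q$.

On $E$, some $j$ satisfies $\gamma-\gamma_j\in r\operatorname{conv}K$. By Carathéodory's theorem, $(\gamma-\gamma_j)/r$ is a convex combination of $q+1$ elements of $K$. Subadditivity gives
$$
D\big(t(\gamma-\gamma_j)\big)\le BVr|t|+2(q+1)\zeta. \tag{14}
$$

*Step 3: fitting without labels.* For each $j$, let $f_j$ minimize
$$\hat L_j(f)=P_mf^2-2\int P_mf(\cdot+t\gamma_j)\,\kappa(dt)$$
over $\mathcal F$, up to an error of $\delta$. Compare this criterion with
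$$L(f)=Pf^2-2\,\mathbb E[\epsilon f(\mathbf X)]=\|f-f_P\|^2-\|f_P\|^2.$$
On $E$, and for the index in (14), inequalities (4) and (14) give
$$
\sup_{f\in\mathcal F}|\hat L_j(f)-L(f)|\le B\zeta+2\big(B\theta+\|\kappa\|\zeta+BVr\Lambda+2(q+1)\zeta\|\kappa\|\big)\le15\delta .
$$
Thus $\|f_j-f_P\|^2\le\inf_{\mathcal F}\|f-f_P\|^2+31\delta$.

Outside $E$, every candidate has excess risk at most $(B+\sigma)^2\le4B^2$, which contributes at most $4\delta$ in expectation. Lemma 7 and the assumption on $n$ add at most $10\delta$. This proves the main claim.

If $P_{\mathbf X}$ is known, replace $P_m$ by $P$. Then $E$ holds for every class, including that of all measurable functions.

*Infinitely divisible noise.* Let $\sigma_0^2$ be the Gaussian variance and $\Pi$ the Lévy measure of $\rho$, so that $\sigma^2=\sigma_0^2+\int y^2\,\Pi(dy)$. Differentiating the Lévy–Khintchine formula gives
$$
t\rho(t)=-\sigma_0^2\rho'(t)+\int y\big(\rho(t-y)-\rho(t)\big)\,\Pi(dy).
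$$
The integrand has $L^1$ norm at most $Vy^2$. If $\sigma_0>0$, then $\rho$ is a Gaussian convolution and $\rho'\in L^1$. Writing $\delta_y$ for a point mass, the measure
$$
\kappa=\sigma_0^2\,\frac{\delta_h-\delta_0}{h}+\int_{|y|>h}y\,(\delta_y-\delta_0)\,\Pi(dy)
$$
therefore satisfies (3) for small $h>0$. It has $\Lambda\le\sigma^2$. ∎

### A.9 Proofs of Theorem 5 and Proposition 6

For smooth, compactly supported $f$, Gaussian integration by parts in (1) gives
$$\mathbb E[\epsilon f(\mathbf X)]=\sigma^2\,\mathbb E[\partial_\gamma f(\mathbf X)].$$
This says that $\partial_\gamma p_{\mathbf X}=-\sigma^{-2}f_P\,p_{\mathbf X}$ weakly, which is (5).

We recall the analysis of (6), due to Forster and Warmuth (2002); see also Mourtada et al. (2022). Let $h=H_{n+1,n+1}\in[0,1]$, and let $r$ be the last coordinate of $(I-H)(Z_1,\dots,Z_{n+1})^\top$. The prediction error is
$$(1-h)r+h(2-h)Z_{n+1}.$$
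Since $(1-h)^2+h(2-h)=1$, the Cauchy–Schwarz inequality bounds its square by $r^2+2hZ_{n+1}^2$.

By exchangeability, $\mathbb Eh\le\lambda$ and $\mathbb Er^2\le\mathbb E(Z-\beta\cdot\mathbf z)^2$ for every $\beta$. The risk is therefore at most
$$
\inf_\beta\mathbb E(Z-\beta\cdot\mathbf z)^2+2\,\mathbb E[hZ_{n+1}^2]. \tag{15}
$$
If a variable $\xi$ satisfies $\mathbb P(|\xi|>u)\le2e^{-u^2/(2b^2)}$ for all $u>0$, then with $v=2b^2\log(2/\lambda)$,
$$
\mathbb E[h\xi^2]\le v\lambda+\mathbb E(\xi^2-v)_+\le2b^2\lambda\log(2e/\lambda). \tag{16}
$$

For Theorem 5, we have $Z=\epsilon+g-\hat g$. The first term of (15) exceeds the Bayes risk by at most
$$2\|\hat g-g\|^2+2\inf_\beta\|\beta\cdot\mathbf z-f_P\|^2.$$
The second is at most $4\,\mathbb E[h\epsilon_{n+1}^2]+4\|\hat g-g\|^2$. Apply (16) with $b=\sigma$.

For Proposition 6, let $\mu_T$ be the test regression function. Formula (5) holds in both tasks. By absolute continuity, $\mu_T-\mu_1$ equals, $P^T_{\mathbf X}$-almost surely, a score of $P^T$ plus a score of $P^1$. These scores span a space of dimension at most $2p$. The first term of (15) therefore equals the Bayes risk, and (16) bounds the second. ∎
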